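# Sharp error bounds for correlation matrices with entrywise constraints, and the complexity of a modified and relaxed hybrid steepest-descent method

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu implemented the modified and relaxed hybrid steepest-descent (MRHSD) method for matrix least squares by composing the projections onto a box and onto the positive semidefinite cone. We determine how the efficiency of this implementation depends on the order $n$, for boxes that fix a unit diagonal. First, if the box contains the identity, the Frobenius-norm error bound constant of the two sets is at most $\sqrt n$. This value is attained, whereas the classical Slater estimate has order $n$. Second, for boxes within spectral distance $\eta\le 1/2$ of the identity, the worst constant has order $\sqrt n+\eta^2n$. Consequently, when started at the data matrix, the MRHSD method with the best parameters needs of order $n+\eta^4n^2$ iterations to halve its error in the worst case. Finally, for the box in Xu's experiments, the squared constant is $(1+o(1))n/72$.

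**Keywords:** hybrid steepest-descent method, error bound, linear regularity, nearest correlation matrix, Schur product

## 1 Introduction

Let $S^n$, $n\ge2$, be the space of real symmetric matrices with the trace inner product and the Frobenius norm $\|\cdot\|$, and let $S^n_+$ be the positive semidefinite cone. Throughout, a *box* is a nonempty set

$$B=\{X\in S^n: X_{ii}=1,\ (H_L)_{ij}\le X_{ij}\le (H_U)_{ij}\ \text{for } i\ne j\},$$

where infinite bounds are allowed. Put $K=B\cap S^n_+$. Given $C\in S^n$, the projection $x^*=P_KC$ solves the variational inequality

$$x^*\in K,\qquad \langle X-x^*,x^*-C\rangle\ge0\quad\forall X\in K. \tag{1}$$

This is the nearest correlation matrix problem with entrywise bounds [1-3]. For asymmetric data, the solution depends only on the symmetric part.

Yamada's hybrid steepest-descent method [4] and its three-step MRHSD variant [5] replace $P_K$ by a nonexpansive mapping with fixed point set $K$. Xu [6] chose

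$$T=P_{S^n_+}P_B,$$

on the grounds that $T$ approximates $P_K$, and tested the method with off-diagonal bounds $\pm0.1$. We measure the quality of this approximation by

$$\kappa(B)=\sup_{U\notin K}\frac{d(U,K)}{d(U,B)+d(U,S^n_+)},\qquad q(B)=\sup_{U\in S^n_+\setminus K}\frac{d(TU,K)}{d(U,K)},$$

where $d$ denotes distance. A finite error bound constant $\kappa$ gives linear convergence of alternating projections [7]. It also gives an $O(k^{-1/2})$ error after $k$ Halpern iterations [8]. To use such results for large matrices, one must know how $\kappa$ grows with $n$.

The standard estimate mixes an infeasible point with a Slater point, following Robinson [9]; see [10] for semidefinite systems. If $I,U\in B$ and $s=d(U,S^n_+)$, then $(U+sI)/(1+s)$ lies in $K$ and is within $ns$ of $U$. This gives $\kappa=O(n)$. For general affine constraints, Nishijima, Li and Lourenço [11] recently obtained explicit error bounds and showed their asymptotic tightness on examples, including one with a Slater point. When there are no off-diagonal bounds, the familiar diagonal rescaling gives $O(\sqrt n)$. For general boxes containing $I$, we know of no earlier estimate better than $O(n)$.

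We prove three results.

1. If $I\in B$, then $\kappa\le\sqrt n$ and $q\le1-1/n$, and both bounds are attained. Thus no entrywise constraints satisfied by the identity make the worst case worse than the unit diagonal alone.
2. If $B$ is within spectral distance $\eta\le1/2$ of $I$, the worst value of $\kappa$ has order $\sqrt n+\eta^2n$. So the order $\sqrt n$ persists exactly up to $\eta$ of order $n^{-1/4}$, and a well-conditioned Slater point does not suffice for it.
3. For Xu's box, $\kappa^2=(1+o(1))n/72$ and $q=1-(72+o(1))/n$.

In each case we obtain upper and lower bounds of the same order on the worst-case number of MRHSD iterations needed to halve the error, starting from $C$.

Section 2 collects three lemmas. Section 3 proves the first two results. Section 4 applies them to the MRHSD method, Section 5 treats the test box, and Section 6 discusses the scope of the results.

## 2 Preliminaries

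We write $J$ for the all-ones matrix, $X_i$ for the $i$th column of $X$, $\|\cdot\|_{op}$ for the spectral norm, and $\circ$ for the entrywise product. By Schur's theorem, $S^n_+$ is closed under $\circ$.

Call $(X,Y,Z)$ a *normal triple* if $X\in K$, $Y$ belongs to the normal cone $N_B(X)$, $Z\succeq0$ and $XZ=0$. The last two conditions say that $-Z\in N_{S^n_+}(X)$. Since $B$ is a product of intervals,

$$Y_{ij}(X_{ij}-A_{ij})\ge0\qquad\text{for all } A\in B\text{ and all } i,j. \tag{2}$$

The first two lemmas are standard; compare [7,12]. We give proofs because the constants matter.

**Lemma 1** *Let $B$ contain a positive definite matrix, and let $a\ge1$. If $\|Z\|\le a\|Y-Z\|$ for every normal triple, then $\kappa(B)\le a$.*

*Proof.* Applying the hypothesis to $(X,sY,Z)$ for all $s\ge0$ gives

$$\langle Y,Z\rangle\le\sqrt{1-a^{-2}}\,\|Y\|\|Z\|.$$

Hence also $\|Y\|\le a\|Y-Z\|$. Let $X=P_KU$. Since $B$ meets the interior of $S^n_+$, the sum rule for normal cones [13, Theorem 23.8] gives a normal triple with $U-X=Y-Z$. Therefore

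$$\|U-X\|^2=\langle Y,U-X\rangle+\langle -Z,U-X\rangle\le\|Y\|\,d(U,B)+\|Z\|\,d(U,S^n_+).$$

Both $\|Y\|$ and $\|Z\|$ are at most $a\|U-X\|$. ∎

**Lemma 2** *If $\kappa=\kappa(B)<\infty$, then $d(TU,K)\le\sqrt{1-\kappa^{-2}}\,d(U,K)$ for all $U\in S^n$, and $q(B)\le1-\kappa^{-2}$.*

*Proof.* Let $A$ be either $B$ or $S^n_+$. The projection inequality gives

$$d(P_AU,K)^2\le d(U,K)^2-d(U,A)^2.$$

If $U$ lies in the other set, then $d(U,A)\ge d(U,K)/\kappa$. This always applies to the second projection in $T$. It applies to the first as well when $U\in S^n_+$. ∎

The next lemma is a variant of the lower bounds for Schur products due to Vybíral [14] and Khare [15].

**Lemma 3** *Let $X\succeq0$ have unit diagonal. Put $r_i=\|X_i\|$ and*

$$H_{ij}=\frac{(X^2)_{ij}}{r_i^2r_j^2}.$$

*Then $H\succeq0$, $H_{ii}=r_i^{-2}$, and $X\circ H\succeq J/n$. Consequently,*

$$\|Z\|^2\le n\,\langle X\circ Z,\,H\circ Z\rangle\qquad\forall Z\succeq0. \tag{3}$$

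*Proof.* The first two assertions are immediate. For $y\in\mathbb R^n$, let $\Lambda=\operatorname{Diag}(y_i/r_i^2)$. By the Cauchy–Schwarz inequality,

$$y^T(X\circ H)y=\|X^{1/2}\Lambda X\|^2\ge\frac{(\operatorname{tr}\Lambda X^2)^2}{\|X^{1/2}\|^2}=\frac1n\Big(\sum_iy_i\Big)^2.$$

Pairing $X\circ H-J/n\succeq0$ with $Z\circ Z\succeq0$ gives (3). ∎

## 3 Error bound theorems

**Condition A** The box $B$ contains $I$.

**Theorem 1** *Under Condition A,*

$$\kappa(B)\le\sqrt n,\qquad q(B)\le1-\frac1n.$$

*Both are equalities for the box with no off-diagonal bounds.*

*Proof.* Fix a normal triple, and take $r_i$ and $H$ from Lemma 3. Put $z_i=Z_{ii}$ and $M=X\circ Z$, and define

$$b_i^2=\sum_{j:M_{ij}<0}Z_{ij}^2,\qquad b^2=\sum_ib_i^2,\qquad p_i=\sum_{j:M_{ij}<0}|M_{ij}|. \tag{4}$$

*Step 1. $b\le\|Y-Z\|$.*

If $M_{ij}<0$, then $i\ne j$, and (2) with $A=I$ gives $Y_{ij}X_{ij}\ge0$. Thus $Y_{ij}Z_{ij}\le0$, and so $|Y_{ij}-Z_{ij}|\ge|Z_{ij}|$.

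*Step 2. $\|Z\|^2\le nb^2$.*

Since $XZ=0$, every row of $M$ sums to zero. The positive entries in row $i$ therefore sum to $p_i$. Using $M_{ii}=z_i$ and the Cauchy–Schwarz inequality, we get

$$z_i\le p_i\le b_i\sqrt{r_i^2-1}. \tag{5}$$

The matrix $\Gamma=H\circ Z$ is positive semidefinite with $\Gamma_{ii}=z_i/r_i^2$. In particular, $\Gamma_{ij}\le(\Gamma_{ii}+\Gamma_{jj})/2$. By symmetry,

$$\sum_{M_{ij}>0}M_{ij}\Gamma_{ij}\le\sum_i\frac{z_ip_i}{r_i^2}. \tag{6}$$

For the negative entries, use $|X_{ij}|\le1$ and $|H_{ij}|\le(r_i^{-2}+r_j^{-2})/2$:

$$\sum_{M_{ij}<0}M_{ij}\Gamma_{ij}=\sum_{M_{ij}<0}Z_{ij}^2X_{ij}H_{ij}\le\sum_i\frac{b_i^2}{r_i^2}. \tag{7}$$

Combining (3) with (5)–(7) yields

$$\frac{\|Z\|^2}{n}\le\sum_i\frac{b_i^2(r_i^2-1)+b_i^2}{r_i^2}=b^2.$$

The two upper bounds now follow from Lemmas 1 and 2.

*Step 3. The bounds are attained.*

Suppose there are no off-diagonal bounds. All entries of a matrix in $K$ are at most $1$, and $J\in K$. Hence $d((1+s)J,K)=sn$ for $s\ge0$. Moreover,

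$$T(2J)=P_{S^n_+}(2J-I)=(2-1/n)J.$$

Thus $q\ge1-1/n$, and Lemma 2 gives $\kappa\ge\sqrt n$. ∎

We next determine how far the box can move from the identity before this estimate fails.

**Condition B** The box $B$ contains a matrix $I+E$ with $\|E\|_{op}\le\eta<1$.

Let $\kappa_n(\eta)$ be the supremum of $\kappa(B)$ over the boxes in $S^n$ that satisfy Condition B.

**Theorem 2** *For $0\le\eta<1$ and $0<\varepsilon<1$,*

$$\kappa_n(\eta)\le\frac{(1+\eta)^{3/2}}{1-\varepsilon}\sqrt n+\frac{1+\eta}{(1-\eta)\varepsilon^2}\,\eta^2n. \tag{8}$$

*For $0\le\eta\le1/2$,*

$$\max\Big\{\sqrt n,\ \frac{\eta^2n}{32}\Big\}\le\kappa_n(\eta)\le4\sqrt n+12\eta^2n. \tag{9}$$

*Proof.* Fix a normal triple, and keep $z_i$, $r_i$ and $H$ as before. The matrix $X'=X-E$ has unit diagonal. Now put $M=X'\circ Z$, and define $b_i,b,p_i$ by (4).

*Step 1. Row estimates.*

Inequality (2) with $A=I+E$ gives $Y_{ij}X'_{ij}\ge0$ for $i\ne j$. Hence $b\le\|Y-Z\|$, as before. Also $p_i^2\le b_i^2(\|X'_i\|^2-1)$ and $\|X_i'\|\le r_i+\eta\le(1+\eta)r_i$. Therefore

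$$p_i^2+b_i^2\le(1+\eta)^2r_i^2b_i^2. \tag{10}$$

Row $i$ of $M$ sums to $-(EZ)_{ii}$. So the sum $p_i^+$ of its positive entries satisfies

$$z_i\le p_i^+=p_i-(EZ)_{ii}. \tag{11}$$

*Step 2. Splitting $Z$.*

Let $\mathcal I=\{i:(EZE)_{ii}\le\varepsilon^2z_i\}$. Let $Z^{(1)}$ and $Z^{(2)}$ be the principal submatrices of $Z$ on $\mathcal I$ and on its complement, padded with zeros. If $Z$ is the Gram matrix of vectors $w_i$, then $\|Z\|=\|\sum_iw_iw_i^T\|$. The same formula holds for principal submatrices, so

$$\|Z\|\le\|Z^{(1)}\|+\|Z^{(2)}\|. \tag{12}$$

Using $\langle X,Z\rangle=0$, (10) and $\sum_i r_i^2\le n^2$, we obtain

$$(1-\eta)\operatorname{tr}Z\le\langle I+E,Z\rangle=-\sum_{i\ne j}M_{ij}\le\sum_ip_i\le(1+\eta)nb.$$

It follows that

$$\|Z^{(2)}\|\le\operatorname{tr}Z^{(2)}\le\frac{\operatorname{tr}(EZE)}{\varepsilon^2}\le\frac{1+\eta}{(1-\eta)\varepsilon^2}\,\eta^2nb. \tag{13}$$

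*Step 3. The remaining block.*

For $i\in\mathcal I$, the Cauchy–Schwarz inequality gives $|(EZ)_{ii}|\le\sqrt{(EZE)_{ii}z_i}\le\varepsilon z_i$. Hence (11) implies

$$z_i\le p_i^+\le\frac{p_i}{1-\varepsilon}.$$

Put $\Gamma=H\circ Z^{(1)}$. By (3),

$$\|Z^{(1)}\|^2/n\le\langle M,\Gamma\rangle+\langle E\circ Z,\Gamma\rangle.$$

Estimate the first term as in (6) and (7), now with $|X'_{ij}|\le1+\eta$. For the second, Schur's theorem gives $E\circ Z\preceq\eta\operatorname{Diag}(z_i)$. Together with (10), this yields

$$\frac{\|Z^{(1)}\|^2}{n}\le\sum_{i\in\mathcal I}\frac{z_ip_i^++\eta z_i^2+(1+\eta)b_i^2}{r_i^2}\le\frac{1+\eta}{(1-\varepsilon)^2}\sum_i\frac{p_i^2+b_i^2}{r_i^2}\le\frac{(1+\eta)^3}{(1-\varepsilon)^2}b^2.$$

Now (12), (13) and Lemma 1 prove (8). Taking $\varepsilon=1/2$ gives the upper bound in (9).

*Step 4. A box for the lower bound.*

Theorem 1 gives $\kappa_n(\eta)\ge\sqrt n$, so we may assume $n\ge6$ and $\eta>0$. Let $m=\lfloor n/3\rfloor$, and label $3m$ of the indices $u_i,v_i,w_i$, $1\le i\le m$. Define a box by the following off-diagonal constraints:

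- for $i\ne j$, every entry between $\{u_i,v_i\}$ and $\{u_j,v_j\}$ equals $-\eta/(2m-2)$;
- $X_{u_iw_i}=\eta/\sqrt2$ and $X_{v_iw_i}=-\eta/\sqrt2$;
- the entries $t_i=X_{u_iv_i}$ and $S_{ij}=X_{w_iw_j}$ range over $[-1,1]$;
- all other off-diagonal entries are zero.

Pass to the orthonormal vectors $(e_{u_i}+e_{v_i})/\sqrt2$, $(e_{u_i}-e_{v_i})/\sqrt2$ and $e_{w_i}$. Apart from an identity block on the unused indices, a matrix of the box becomes

$$\Big[\operatorname{Diag}(1+t_i)-\frac{\eta}{m-1}(J-I)\Big]\ \oplus\ \begin{pmatrix}\operatorname{Diag}(1-t_i)&\eta I\\ \eta I&S\end{pmatrix}. \tag{14}$$

The choice $t_i=0$, $S=I$ verifies Condition B.

*Step 5. A nearly feasible matrix far from $K$.*

Let $U\in B$ have $t_i=-1$ and $S_{ij}=1-\eta^2/2$ for $i\ne j$. The second block of (14) is positive semidefinite, since its Schur complement is $(1-\eta^2/2)J$. The first block has exactly one negative eigenvalue, namely $-\eta$. Thus $d(U,S^n_+)=\eta$.

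Both $U$ and $K$ are invariant under permutations of the $m$ triples. Hence so is $P_KU$, which therefore has $t_i=t$ and $S_{ij}=\sigma$ for $i\ne j$. Testing its first block on the all-ones vector gives $1+t\ge\eta$. Testing its second block on vectors whose two halves each sum to zero gives $(1-t)(1-\sigma)\ge\eta^2$. Consequently,

$$1-\sigma\ge\frac{\eta^2}{2-\eta}\ge\frac{\eta^2}2+\frac{\eta^3}4.$$

So $U$ and $P_KU$ differ by at least $\eta^3/4$ in $m(m-1)$ entries. Since $m-1\ge n/8$, we conclude that $\kappa(B)\ge(m-1)\eta^2/4\ge\eta^2n/32$. ∎

**Corollary 1** *Let $0\le\eta_n\le1/2$. Then $\kappa_n(\eta_n)=O(\sqrt n)$ if and only if $\eta_n=O(n^{-1/4})$. If $\eta_n=o(n^{-1/4})$, then $\kappa_n(\eta_n)=(1+o(1))\sqrt n$.*

*Proof.* The first assertion is (9). For the second, divide (8) by $\sqrt n$, let $n\to\infty$, and then let $\varepsilon\to0$. ∎

## 4 Complexity of the implementation of the MRHSD method

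For problem (1), put $T_\mu X=TX-\mu(TX-C)$. The method takes the following form.

**Algorithm [5,6]** Given $x_0$, weights $\alpha_k,\beta_k,\gamma_k\in[0,1]$ and step sizes $\mu_k,\mu_k',\mu_k''\in(0,2)$, compute

Step 1: $\bar x_k=\gamma_kx_k+(1-\gamma_k)T_{\mu_k''}x_k$,

Step 2: $\tilde x_k=\beta_kx_k+(1-\beta_k)T_{\mu_k'}\bar x_k$,

Step 3: $x_{k+1}=\alpha_k\bar x_k+(1-\alpha_k)T_{\mu_k}\tilde x_k$.

These ranges include every choice allowed by Conditions 3.1 and 3.2 of [6].

The next theorem converts estimates of $\kappa$ into iteration counts. Its proof adapts known arguments. Part (a) is a Halpern-type estimate of the kind proved in [8]. Part (b) uses the relation between residual error bounds and quadratic growth [16].

**Theorem 3** *Suppose $K\neq\emptyset$ and $1<\kappa=\kappa(B)<\infty$, and start the algorithm at $x_0=C$.*

*(a) Take $\alpha_k=1/2$, $\beta_k=\gamma_k=1$ and $\mu_k=\mu'_k=\mu''_k=2/(k+3)$, a choice allowed by Condition 3.2 of [6]. Then, for every $C\in S^n$,*

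$$\|x_k-x^*\|^2\le\frac{17\kappa^2}{k+2}\|C-x^*\|^2.$$

*(b) There is $C\in S^n\setminus K$ such that every choice of parameters, including adaptive ones, gives*

$$\|x_k-x^*\|\ge\Big(1-\frac{9k}{(\kappa-1)^2}\Big)\|C-x^*\|.$$

*Proof.*

*Step 1. Part (a).*

Let $D=\|C-x^*\|$. The iteration reads

$$(k+3)x_{k+1}=C+(k+2)y_k,\qquad y_k=\frac{(k+3)x_k+(k+1)Tx_k}{2(k+2)}.$$

The weight of $Tx_k$ in $y_k$ is at least $1/4$. Lemma 2 and convexity give

$$d(y_k,K)\le\Big(1-\frac1{8\kappa^2}\Big)d(x_k,K).$$

Thus $a_k=(k+2)d(x_k,K)$ satisfies $a_0=2D$ and $a_{k+1}\le D+(1-1/(8\kappa^2))a_k$. By induction, $a_k\le8\kappa^2D$.

We also have $\|y_k-x^*\|\le\|x_k-x^*\|$, and (1) gives $\langle C-x^*,y_k-x^*\rangle\le D\,d(y_k,K)$. So $h_k=(k+2)\|x_k-x^*\|$ satisfies

$$h_{k+1}^2\le h_k^2+D^2+2Da_k\le h_k^2+17\kappa^2D^2.$$

Summing, with $h_0=2D$, proves (a).

*Step 2. A matrix with a small residual.*

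Let

$$\delta=\inf_{C\notin K}\frac{\|TC-C\|}{d(C,K)},$$

which is positive by Lemma 2. For any $U$, put

$$g=d(U,B)+d(U,S^n_+),\qquad U^0=P_{S^n_+}U,\qquad U^{j+1}=TU^j.$$

Write $s_j=\|U^{j+1}-U^j\|$ and $d_j=d(U^j,K)$. The projection inequality gives

$$s_j^2+d(U^{j+1},B)^2\le d(U^j,B)^2,$$

so $\sum_js_j^2\le d(U^0,B)^2\le g^2$. On the other hand, $d_j$ decreases to zero, $s_j\ge\delta d_j$, and $s_j\ge d_j-d_{j+1}$. Hence

$$s_j^2\ge\frac\delta2(d_j^2-d_{j+1}^2).$$

Summing gives $d_0\le g\sqrt{2/\delta}$. Since $d(U,K)\le g+d_0$, we get $\kappa\le1+\sqrt{2/\delta}$. We can therefore choose $C\notin K$ with

$$\|TC-C\|\le\frac{3\,d(C,K)}{(\kappa-1)^2}.$$

*Step 3. Part (b).*

For $0<\mu<2$, nonexpansiveness of $T$ gives

$$\|T_\mu X-C\|=|1-\mu|\,\|TX-C\|\le\|X-C\|+\|TC-C\|.$$

Each iteration uses three such mappings and otherwise only takes convex combinations. Thus $\|x_k-C\|\le3k\|TC-C\|$, and (b) follows from the triangle inequality. ∎

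With the best parameters, the worst-case number of iterations needed to halve the error therefore lies between $(\kappa-1)^2/18$ and $68\kappa^2$. Theorems 1 and 2 now give the following.

**Corollary 2** *Start the MRHSD method at $C$, with the best parameters. In the worst case over $B$ and $C$, the number of iterations needed to halve the error is $\Theta(n)$ under Condition A. It is $\Theta(n+\eta^4n^2)$ under Condition B with $\eta\le1/2$. The implied constants are absolute.*

## 5 Test examples

Let $B_\rho$ be the box with $|X_{ij}|\le\rho$ for all $i\ne j$. We take $\rho=1/(\ell+1)$, where $\ell$ is a positive integer. The experiments in [6] use $\ell=9$.

**Theorem 4** *For $\rho=1/(\ell+1)$ and every $n\ge2$,*

$$\kappa(B_\rho)^2\le1+\frac{n-1}{4\ell}. \tag{15}$$

*For fixed $\ell$, as $n\to\infty$,*

$$\kappa(B_\rho)^2=(1+o(1))\frac n{8\ell},\qquad q(B_\rho)=1-\frac{8\ell+o(1)}n.$$

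*Proof.* Fix a normal triple, and put $z_i=Z_{ii}$. Call $(i,j)$ *aligned* if $i=j$ or $X_{ij}Z_{ij}=\rho|Z_{ij}|$. Let $V$ be obtained from $Z$ by setting the aligned entries to zero, and put

$$b_i=\|V_i\|,\qquad b=\|V\|,\qquad g_i=\sum_{j:(i,j)\text{ aligned}}|Z_{ij}|.$$

If $i\ne j$ and $Y_{ij}\ne0$, then $X_{ij}=\rho\operatorname{sign}Y_{ij}$. Hence $Y_{ij}Z_{ij}\le0$ on every entry that is not aligned, and so $b\le\|Y-Z\|$.

*Step 1. Proof of (15).*

The equation $(ZX)_{ii}=0$ says that

$$(1-\rho)z_i+\rho g_i=-\langle V_i,X_i\rangle. \tag{16}$$

Dividing by $\rho$ gives

$$\ell z_i+g_i\le\|V_i\|_1\le\sqrt{n-1}\,b_i. \tag{17}$$

The inequality $|Z_{ij}|\le(z_i+z_j)/2$ and the arithmetic–geometric mean inequality yield

$$\|Z\|^2\le b^2+\sum_iz_ig_i,\qquad z_ig_i\le\frac{\|V_i\|_1^2}{4\ell}. \tag{18}$$

Now Lemma 1 gives (15).

*Step 2. For $0<\varepsilon<1$, the set $\mathcal P=\{i:z_i>\varepsilon\sqrt n\,b_i\}$ has at most $N(\varepsilon)$ elements, where $N(\varepsilon)$ depends only on $\varepsilon$.*

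Let $i\in\mathcal P$; then $b_i>0$ by (17). For $j\ne i$, the equation $(ZX)_{ij}=0$ gives

$$-\langle V_i,X_j\rangle\le\rho g_i+(1-\rho)|Z_{ij}|.$$

Subtracting this from (16), we find

$$(1-\rho)(z_i-|Z_{ij}|)\le b_i\|X_i-X_j\|.$$

By (17), $\sum_j|Z_{ij}|\le2\sqrt n\,b_i<2z_i/\varepsilon$. So at most $4/\varepsilon$ indices $j$, including $i$ itself, have $|Z_{ij}|>z_i/2$. Since $\rho\le1/2$, all other indices satisfy

$$\|X_i-X_j\|>\varepsilon\sqrt n/4. \tag{19}$$

Put $\tau=\varepsilon/16$. The eigenvectors of $X$ with eigenvalues greater than $\tau^2n$ span a subspace $L$ of dimension at most $\tau^{-2}$. By the spectral theorem, $d(X_j,L)^2\le\tau^2nX_{jj}=\tau^2n$. The unit ball of $L$ can be covered by at most $(3/\tau)^{1/\tau^2}$ balls of radius $\tau$.

Since $\|X_j\|\le\sqrt n$, the columns of $X$ can therefore be divided into at most that many groups, each of diameter at most $4\tau\sqrt n=\varepsilon\sqrt n/4$. By (19), a group that meets $\mathcal P$ has at most $4/\varepsilon$ members. We may take $N(\varepsilon)=(4/\varepsilon)(3/\tau)^{1/\tau^2}$.

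*Step 3. The asymptotic upper bound.*

For $i\notin\mathcal P$, (17) gives $z_ig_i\le\varepsilon nb_i^2$. For $i\in\mathcal P$, put $c_i^2=\sum_{j\notin\mathcal P}V_{ij}^2$. Then

$$\|V_i\|_1\le\sqrt{N(\varepsilon)}\,b_i+\sqrt n\,c_i.$$

Symmetry of $V$ gives $\sum_{i\in\mathcal P}c_i^2\le b^2/2$. By (18), Minkowski's inequality and Lemma 1,

$$\kappa(B_\rho)^2\le1+\varepsilon n+\frac{\big(\sqrt{N(\varepsilon)}+\sqrt{n/2}\big)^2}{4\ell}.$$

Since $\varepsilon$ is arbitrary, $\limsup_{n\to\infty}\kappa(B_\rho)^2/n\le1/(8\ell)$.

*Step 4. A slowly contracting direction.*

Fix $0<x<\rho$, and put

$$m=n-\ell,\qquad c=\frac{2\ell\rho}{xm},\qquad y=\frac{x^2m/(2\rho)-1}{m-1}.$$

With blocks of sizes $\ell$ and $m$, define

$$X=\begin{pmatrix}(1-\rho)I+\rho J&-xJ\\-xJ&(1-y)I+yJ\end{pmatrix},\qquad v=\begin{pmatrix}\mathbf 1\\c\mathbf 1\end{pmatrix}.$$

For large $n$ we have $0<y<\rho$, so $X\in B_\rho$. Since $1+(\ell-1)\rho=2\ell\rho$, we have $Xv=0$.

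On vectors with zero sum in each block, the eigenvalues of $X$ belong to $\{1-\rho,1-y\}$. On the two-dimensional space of blockwise constant vectors, $X$ is singular and has positive trace. Hence $X\in K$, and its kernel is spanned by $v$.

Let $Z=vv^T$. Let $Y$ agree with $Z$ on the leading $\ell\times\ell$ block and on the diagonal, and vanish elsewhere. Then $(X,Y,Z)$ is a normal triple. Put

$$\theta=\frac{\|Y\|^2}{\|Z\|^2},\qquad W=Y-\theta Z\ne0.$$

Since $W\in N_K(X)$, we have $d(X+sW,K)=s\|W\|$ for $s\ge0$.

Keep $n$ fixed and let $s\downarrow0$. The zero eigenvalue of $X$ is simple and $v^TWv=0$, so $X+sW$ is within $O(s^2)$ of $S^n_+$. Projection onto the box removes the perturbation on the support of $Y$ and leaves the other entries unchanged. That is,

$$P_{B_\rho}(X+sW)=X+s\theta(Y-Z).$$

This matrix has exactly one negative eigenvalue, $-s\theta(1-\theta)\|Z\|+O(s^2)$, with eigenprojection $Z/\|Z\|+O(s)$. Therefore

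$$T(X+sW)=X+s\theta W+O(s^2).$$

By nonexpansiveness, the same expansion holds for $T$ applied to $P_{S^n_+}(X+sW)$. Thus $q(B_\rho)\ge\theta$. With Lemma 2, we obtain

$$\frac1{\kappa(B_\rho)^{2}}\le1-q(B_\rho)\le1-\theta\le\frac{2\ell mc^2+m^2c^4}{\ell^2}=\frac{8\ell\rho^2}{x^2m}+O(m^{-2}).$$

Multiply by $n$, let $n\to\infty$, and then let $x\uparrow\rho$. Together with Step 3, this proves both asymptotic formulas. ∎

For the largest test in [6], with $n=500$, (15) gives $\kappa<3.9$. The Slater argument of Section 1 gives a constant of about $50$.

## 6 Conclusions and discussions

For boxes with unit diagonal that contain the identity, the worst error bound constant is exactly $\sqrt n$, and the worst contraction factor of $T$ on $S^n_+$ is exactly $1-1/n$. For boxes within spectral distance $\eta\le1/2$ of the identity, the worst constant has order $\sqrt n+\eta^2n$. These results limit what parameter tuning can achieve. On the box tested in [6], with $x_0=C$, every choice of MRHSD parameters needs order $n$ iterations to halve the error for some $C$, and one simple choice achieves that order for all $C$.

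The lower bounds concern worst-case data and the start $x_0=C$. They do not describe the particular pseudorandom matrices of [6], and they do not apply to methods with momentum or Newton steps. We have not determined the sharp dependence of $\kappa_n(\eta)$ on $1-\eta$ as $\eta\to1$.
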